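# Rank-Based Regression in Principal Components Space when the Measurement Error Has No Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse regression in principal components space becomes less sensitive to measurement error as the number of predictors $p$ grows. Existing proofs of this blessing of dimensionality rest on a law of large numbers for the measurement errors. We ask whether the phenomenon survives when that law fails, and show that it does. Each predictor may have its own unknown error distribution, with no moments and no symmetry, and the latent design may have full rank. For designs with sub-exponential columns, we construct an estimator of the latent Gram matrix whose expectation is almost independent of the error distributions. We then fit a Wilcoxon rank lasso in its eigenbasis. The prediction bound has the known sub-Gaussian form, with the error variance replaced by the second moment truncated at $\log p$. A minimax lower bound shows that this replacement is sharp. For example, with $n$ observations and spectral norm and eigengap of constant order, Cauchy measurement errors raise the optimal contamination term from $n/p$ to $(n/p)\log^2p$.

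**Keywords:** principal components regression; measurement error; heavy tails; characteristic function; Wilcoxon rank regression.

## 1 Introduction

A regression signal that is dense in the original predictors can be sparse in their principal components, and the relevant components need not be the leading ones. Lang and Zou (2020) and Silin and Fan (2022) exploit this by penalizing or thresholding in the full principal-components basis. The approach is especially attractive for contaminated predictors. Song and Zou (2026) showed that the cost of measurement error then decreases with $p$. Feng, Wang and Zhou (2026) carried this blessing of dimensionality over to heavy-tailed responses, using the rank lasso of Wang et al. (2020). Other spectral methods for light-tailed measurement error are analyzed by Agarwal et al. (2021) and Dang, Patil and Rinaldo (2026).

The model of Feng, Wang and Zhou treats its two sources of noise very differently. The response errors may be Cauchy, whereas the measurement-error matrix $\mathbf W$ must be sub-Gaussian. The restriction appears essential. The blessing arises because $p^{-1}\mathbf W\mathbf W^\top$ approaches a multiple of the identity, which does not move eigenvectors. When the tail index is below two, a few huge diagonal entries dominate this matrix, and its leading eigenvectors are close to coordinate vectors (Heiny and Mikosch, 2017). In that regime even a scalar mean can be estimated only at a polynomially slower rate (Devroye et al., 2016).

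A separate literature extracts principal components without moment conditions. It includes elliptical factor models (He et al., 2022), quantile factor models (Chen, Dolado and Gonzalo, 2021), and Huber-type methods for low-rank matrices (d'Orsi et al., 2021; Novikov, 2023). These methods rely on low rank or sparsity. In the present model the latent design has $np$ free entries, none of which can be estimated consistently, and the signal may lie at the bottom of the spectrum. He, Yang and Zhang (2022) avoid moments by applying PCA to complex exponentials of the data, but this changes the components being estimated.

This paper shows that the blessing of dimensionality needs no moments of $\mathbf W$, and determines the cost of heavy tails. Let $\zeta_1$ be the top eigenvalue of the latent Gram matrix, let $\kappa$ be the gap between active and inactive eigenvalues, and put
$$
V=1+\max_{j\le p}\mathbb E\min(W_{1j}^2,\log^2p).
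$$
We attain the contamination term
$$
\frac{nV(V+\zeta_1)}{p\kappa^2}
$$
by a polynomial-time procedure that does not use the error distributions or $V$. Bounded second moments therefore suffice for the sub-Gaussian rate, and arbitrary tails cost at most a factor of order $\log^4p$. We prove a matching lower bound for Student and symmetric stable errors, valid even if their law is known.

Ratios of characteristic functions are a classical way to cancel an unknown error law (Li and Vuong, 1998). Gassiat, Le Corff and Lehéricy (2022) use analyticity to deconvolve light-tailed signals from unrestricted noise. We use both ideas. The additional difficulty here is of the Neyman–Scott (1948) type: there are $p$ unknown laws, each observed only $n$ times, and every observation carries a different unknown shift.

Section 2 describes the procedure and Section 3 states the theorems. Section 4 works out examples, and Section 5 discusses limitations. All proofs are in the appendices.

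## 2 Methodology

### 2.1 Principal-components-space model

We observe
$$
\mathbf Z=\mathbf X+\mathbf W\in\mathbb R^{n\times p},\qquad \boldsymbol y=\boldsymbol y^*+\boldsymbol\varepsilon\in\mathbb R^n,
$$
where $\mathbf X$ is fixed and $p\ge n$. Put $m=n-1$, $\mathbf J=\mathbf I_n-n^{-1}\mathbf 1\mathbf 1^\top$, and
$$
\mathbf G=p^{-1}\mathbf J\mathbf X\mathbf X^\top\mathbf J,\qquad \mathbf G^\circ=\mathbf G-m^{-1}\operatorname{tr}(\mathbf G)\mathbf J.
$$
Let $\zeta_1\ge\dots\ge\zeta_m$ be the eigenvalues of $\mathbf G$ on $\mathbf 1^\perp$, with orthonormal eigenvectors $\mathbf U=(\boldsymbol u_1,\dots,\boldsymbol u_m)$. The matrix $\mathbf G^\circ$ has the same eigenvectors and gaps. The signal is $\boldsymbol y^*=\sqrt n\,\mathbf U\boldsymbol\theta^*$, and any intercept is absorbed in $\boldsymbol\varepsilon$.

We write $\iota=\sqrt{-1}$, and $\|\cdot\|$ denotes the Euclidean or operator norm.

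### 2.2 Stage 1: a moment-free principal-components basis

A fixed bounded transformation $h$ of the entries, such as clipping, does not solve the problem. Suppose that one percent of the errors in a column are uniform on a very long interval and the others vanish. Then $\mathbb Eh(x+W)\approx0.99\,h(x)+\text{constant}$. Such columns enter the Gram matrix with the wrong weight, however large $p$ is.

Consider instead one column $Z_l=x_l+W_l$, whose errors have characteristic function $\varphi$. The ratio
$$
\frac{\mathbb Ee^{\iota tZ_i}}{n^{-1}\sum_l\mathbb Ee^{\iota tZ_l}}=\frac{e^{\iota tx_i}}{n^{-1}\sum_le^{\iota tx_l}}
$$
is free of $\varphi$, and its derivative at zero is $\iota(x_i-\bar x)$. Two devices turn this observation into an estimator.

First, the ratio is analytic near zero, so its derivative can be computed very accurately by a rule of small total weight. Let $N=\lceil\log p\rceil$. For $a=1-2N,\dots,2N$, set
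$$
\vartheta_a=\frac{(2a-1)\pi}{4N},\qquad t_a=\frac{\sin\vartheta_a}{100},\qquad
w_a=\frac{100\,(-1)^{a+1}\sin\{(N+\frac12)\vartheta_a\}}{8N(2N+1)\sin^3(\vartheta_a/2)}.
$$

Second, a plug-in ratio has a bias of order $1/n$, which does not average out over columns. We replace its denominator by an integral that is multilinear in the exponentials. Let $\mathcal S=\{(s,s'):s,s'\ge0,\ s+s'\le1\}$. For $\boldsymbol z\in\mathbb R^n$ and $i\ne k$, define
$$
\begin{aligned}
T_{ik}(t,t';\boldsymbol z)&=n(n-3)\,e^{\iota(tz_i+t'z_k)}\iint_{\mathcal S}\prod_{l\ne i,k}\big(1-se^{\iota tz_l}-s'e^{\iota t'z_l}\big)\,ds\,ds',\\
T_{ii}(t,t';\boldsymbol z)&=(n-1)\,e^{\iota(t+t')z_i}\int_0^1\prod_{l\ne i}\big(1-se^{\iota(t+t')z_l}\big)\,ds.
\end{aligned}
$$
In expectation, the noise only rescales the variables of integration. Its effect is an exponentially small boundary term.

The Gram estimator is
$$
\widehat{\mathbf G}=\frac1p\sum_{j=1}^p\mathbf J\,\mathbf M(\mathbf Z_{\cdot j})\,\mathbf J,\qquad
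M_{ik}(\boldsymbol z)=-\sum_{a,b}w_aw_b\,T_{ik}(t_a,t_b;\boldsymbol z).
$$
It is symmetric, and it is real because $(t_{1-a},w_{1-a})=(-t_a,-w_a)$. The integrands are polynomials of degree less than $n$, so $\widehat{\mathbf G}$ requires polynomially many operations.

Let $\widehat{\mathbf U}$ contain the eigenvectors of $\widehat{\mathbf G}$ on $\mathbf 1^\perp$, ordered by decreasing eigenvalue. Put $\widetilde{\mathbf U}=\sqrt n\,\widehat{\mathbf U}$, with rows $\widetilde{\boldsymbol u}_i^\top$.

### 2.3 Stage 2: the rank lasso with a range penalty

The Wilcoxon loss is
$$
\mathcal Q_n(\boldsymbol\theta)=\frac1{n(n-1)}\sum_{i\ne k}\big|y_i-y_k-(\widetilde{\boldsymbol u}_i-\widetilde{\boldsymbol u}_k)^\top\boldsymbol\theta\big|.
$$
Feng, Wang and Zhou (2026) assume that the entries of $\widetilde{\mathbf U}$ are bounded. To avoid any condition on the estimated basis, we take an upper bound $L>0$ on the range of $\boldsymbol y^*$ and add the convex penalty
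$$
\Pi(\boldsymbol\theta)=\frac1{n(n-1)L}\sum_{i\ne k}\Big(\big|(\widetilde{\boldsymbol u}_i-\widetilde{\boldsymbol u}_k)^\top\boldsymbol\theta\big|-L\Big)_+^2.
$$
With $\lambda=60\sqrt{\log n/n}$, the estimator is
$$
\widehat{\boldsymbol\theta}\in\operatorname*{argmin}_{\boldsymbol\theta\in\mathbb R^m}\big\{\mathcal Q_n(\boldsymbol\theta)+\Pi(\boldsymbol\theta)+\lambda\|\boldsymbol\theta\|_1\big\},\qquad
\widehat{\boldsymbol y}=\widetilde{\mathbf U}\widehat{\boldsymbol\theta}.
$$

## 3 Theory

### 3.1 Assumptions

**Assumption 3.1 (Design).** For a constant $C_0$, we have $5\le n\le p$, $\log^8p\le C_0n$, and
$$
\max_{j\le p}\frac1n\sum_{i=1}^ne^{|X_{ij}|}\le2.\tag{1}
$$

**Assumption 3.2 (Measurement errors).** The entries of $\mathbf W$ are independent and are identically distributed within each column. For every $j$, $\mathbb P(|W_{1j}|>1)\le1/100$.

**Assumption 3.3 (Response).** The errors $\varepsilon_i$ are i.i.d., independent of $\mathbf W$, and have a square-integrable density $f_\varepsilon$. Moreover, $\max_{i,k}|y_i^*-y_k^*|\le L$.

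The numerical constants in (1) and Assumption 3.2 only fix the units. Any uniformly sub-exponential design and any tight family of error laws satisfy them after $\mathbf Z$ is divided by a sufficiently large constant. We treat such a constant as known. There is no restriction on the rank of $\mathbf X$.

### 3.2 Main results

The first theorem controls the estimated Gram matrix.

**Theorem 3.1 (Gram matrix estimation without moments).** Under Assumptions 3.1 and 3.2,
$$
\mathbb E\|\widehat{\mathbf G}-\mathbf G^\circ\|\le C\sqrt{\frac{nV(V+\zeta_1)}{p}},
$$
where $C$ depends only on $C_0$.

For a nonempty proper subset $A$ of $\{1,\dots,m\}$, let $\kappa=\min_{j\in A,\,l\notin A}|\zeta_j-\zeta_l|$. The set $A$ may lie anywhere in the spectrum, and eigenvalues within $A$ may coincide.

**Theorem 3.2 (Prediction error).** Suppose Assumptions 3.1–3.3 hold, and fix $A$ with $\kappa>0$. For every $\gamma\in(0,1)$, with probability at least $1-\gamma-2/n$,
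$$
\frac1n\|\widehat{\boldsymbol y}-\boldsymbol y^*\|^2\le C\left\{\frac{|A|\log n}{n}+\|\boldsymbol\theta^*_{A^c}\|^2+\frac{\|\boldsymbol\theta^*\|^2}{\gamma^2}\cdot\frac{nV(V+\zeta_1)}{p\kappa^2}\right\},
$$
where $C$ depends only on $C_0$, $L$ and $f_\varepsilon$.

Suppose that $\sum_k|\theta_k^*|^q\le R_q$ for some $q\in[0,1]$. Take $A=\{k:|\theta_k^*|\ge\tau_\star\}$, where $\tau_\star=\sqrt{\log n/n}$. The first two terms then sum to at most $R_q\tau_\star^{2-q}$. For bounded $V$, this is the order of the final bound that Feng, Wang and Zhou (2026) state for sub-Gaussian $\mathbf W$. We do not need their coherence or minimum-signal conditions. We do need (1) and a known $L$, which they do not assume.

Independence across columns can be relaxed.

**Proposition 3.1 (Correlated measurement errors).** Suppose $W_{ij}=g_j(\Gamma_{ij})$, where the $g_j$ are measurable and the rows of $\boldsymbol\Gamma$ are i.i.d. $N(\mathbf 0,\boldsymbol\Sigma)$. Let $\boldsymbol\Sigma$ be a correlation matrix with $\|\boldsymbol\Sigma\|\le K$, and let $\mathbb P(|W_{1j}|>1)\le1/100$ for every $j$. With these conditions in place of Assumption 3.2, Theorems 3.1 and 3.2 hold with $V$ replaced by $K\log^2p$.

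The last theorem shows that the truncation level $\log p$ is intrinsic to the problem. Let $\mathcal C(\kappa)$ be the set of pairs $(\mathbf X,\boldsymbol y^*)$ that satisfy (1) and
$$
\zeta_1\le3\kappa,\qquad\zeta_1-\zeta_2\ge\kappa,\qquad\boldsymbol y^*=\pm\sqrt n\,\boldsymbol u_1,\qquad\max_{i,k}|y_i^*-y_k^*|\le3.
$$

**Theorem 3.3 (Minimax lower bound).** Fix $\alpha>0$, $b>1$, and a symmetric density $f$ with $f(x)\asymp(1+|x|)^{-1-\alpha}$ on $\mathbb R$. Let the $W_{ij}$ be i.i.d. with density $f$, and let $\boldsymbol\varepsilon\sim N(\mathbf 0,\mathbf I_n)$ be independent of $\mathbf W$.

(i) There is $c>0$ such that, for all large $n$, all $n\log^5n\le p\le n^b$ and all $1\le\kappa\le\sqrt n$,
$$
\inf_{\check{\boldsymbol y}}\sup_{\mathcal C(\kappa)}\mathbb P\left\{\frac1n\|\check{\boldsymbol y}-\boldsymbol y^*\|^2\ge c\,\frac{nV(V+\kappa)}{p\kappa^2}\right\}\ge\frac34.
$$
The infimum is over all estimators based on $(\mathbf Z,\boldsymbol y)$, which may use $f$ and $\kappa$.

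(ii) Weaken (1) to $\max_jn^{-1}\sum_i|X_{ij}|^d\le1$ for a fixed $d\ge1$. If $\alpha<2$ and $n^{3/2}\le p\le n^b$, the same bound holds with $V$ replaced by $n^{(2-\alpha)/(8d+8)}$.

For $f$ scaled as in Assumption 3.2, Theorems 3.2 and 3.3(i) determine the minimax rate over $\mathcal C(\kappa)$ up to constants whenever the contamination term exceeds $\log n/n$. This includes $\kappa=1$ and $n\log^5n\le p\le n^2/\log n$. Part (ii) explains why a condition like (1) is needed: with only finitely many moments of the design, heavy tails cost a power of $n$.

## 4 Examples

Suppose that $\zeta_1$, $\kappa$ and $\|\boldsymbol\theta^*\|$ are of constant order. The same estimator gives all the following rates.

| Measurement error | Order of $V$ | Contamination term |
|---|---|---|
| Bounded second moment | $1$ | $n/p$ |
| Student $t_2$ | $\log\log p$ | $(n/p)(\log\log p)^2$ |
| Cauchy | $\log p$ | $(n/p)\log^2p$ |
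| Student $t_\alpha$ or symmetric $\alpha$-stable, $\alpha<2$ | $\log^{2-\alpha}p$ | $(n/p)\log^{4-2\alpha}p$ |
| Arbitrary | at most $\log^2p$ | at most $(n/p)\log^4p$ |

Theorem 3.3 shows that the first four rates cannot be improved, with $t_3$ errors serving for the first row. Letting $\alpha\downarrow0$ shows that the exponent four in the last row cannot be lowered.

Feng, Wang and Zhou (2026) also consider errors with correlation $\Sigma_{jk}=0.5^{|j-k|}$. Here $K=3$, so Proposition 3.1 gives the last row for this copula with arbitrary marginals.

## 5 Discussion

The blessing of dimensionality does not require a law of large numbers for the measurement errors. It suffices that the errors in each column share a distribution and that the columns are weakly dependent. The unknown distribution can then be cancelled within its own column, at the cost of its second moment truncated at $\log p$.

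The results are theoretical. The constants have not been optimized, no numerical study is reported, and both the predictor scale and $L$ are taken as known. The lower bound uses a small fraction of latent entries of size $\log n$, so the exact logarithmic factor for uniformly bounded designs remains open. We also do not know whether the truncated second moment can replace $\log^2p$ in Proposition 3.1.

## Appendix A. Auxiliary lemmas

**Lemma A.1 (Differentiation rule).** We have $\sum_a|w_a|\le200N$ and $\sum_a|w_at_a|\le8$. If $g$ is holomorphic and bounded by one on $\{|t|\le1/8\}$, then
$$
\Big|\sum_aw_ag(t_a)-g'(0)\Big|\le Cp^{-2}.
$$
If $g$ is holomorphic and bounded by one on $\{|t|,|t'|\le1/8\}$, then
$$
\Big|\sum_{a,b}w_aw_bg(t_a,t_b)-\partial_t\partial_{t'}g(0,0)\Big|\le Cp^{-2}.
$$

*Proof.* M. Riesz's interpolation formula (Zygmund, 1959, Chapter X) states that every trigonometric polynomial $P$ of degree at most $2N$ satisfies
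$$
P'(0)=\sum_a\frac{(-1)^{a+1}}{8N\sin^2(\vartheta_a/2)}P(\vartheta_a).
$$
The absolute values of these coefficients sum to $2N$. For an algebraic polynomial $g$ of degree at most $N$, take
$$
P(\vartheta)=g\Big(\frac{\sin\vartheta}{100}\Big)\frac{\sin\{(N+\frac12)\vartheta\}}{(2N+1)\sin(\vartheta/2)}.
$$
The last factor is an even trigonometric polynomial of degree $N$, bounded by one and equal to one at zero. Hence $\sum_aw_ag(t_a)=g'(0)$ and $\sum_a|w_a|\le200N$. Since $|\sin(\vartheta_a/2)|\ge|\vartheta_a|/\pi$, we also have $|w_at_a|\le\pi(2a-1)^{-2}$. These bounds sum to less than 8.

For holomorphic $g$, truncate the Taylor series at degree $N$ in each variable. By Cauchy's estimates, the error at the nodes is at most $C10^{-N}$. Both claims follow because $N^210^{-N}\le Cp^{-2}$. ∎

In Lemmas A.2–A.5, Assumptions 3.1 and 3.2 hold and we fix one column $\boldsymbol Z=\boldsymbol x+\boldsymbol W$. Write $\varphi(t)=\mathbb Ee^{\iota tW_1}$ and $\bar s=s+s'$.

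**Lemma A.2 (Product bounds).** For complex $|t|\le1/4$,
$$
n^{-1}\sum_l|1-e^{\iota tx_l}|\le1/4.
$$
For real $|t|\le1/50$,
$$
n^{-1}\sum_l\|1-e^{\iota tZ_l}\|_{L^2}\le1/4,\qquad n^{-1}\sum_l\|1-e^{\iota tZ_l}\|_{L^4}\le2/3.
$$
Further, let $Y_l,Y_l'$ be complex random variables, possibly constant. Suppose that the averages over $l\le n$ of $\|1-Y_l\|_{L^2}$ and $\|1-Y_l'\|_{L^2}$ are at most $1/4$. For $(s,s')\in\mathcal S$, put
$$
B_l=\exp\big(-\bar s+s\|1-Y_l\|_{L^2}+s'\|1-Y'_l\|_{L^2}\big).
$$
If $\Lambda\subset\{1,\dots,n\}$ omits at most four indices, then
$$
\|1-sY_l-s'Y'_l\|_{L^2}\le B_l,\qquad\prod_{l\in\Lambda}B_l\le e^4e^{-3n\bar s/4}.\tag{2}
$$

*Proof.* By (1) and Jensen's inequality, the first average is at most $n^{-1}\sum_le^{|x_l|/4}-1\le2^{1/4}-1$. Likewise $n^{-1}\sum_l|x_l|\le\log2$. For real $t$ and $r\in\{2,4\}$,
$$
\|1-e^{\iota tZ_l}\|_{L^r}\le|tx_l|+(|t|^r+2^r/100)^{1/r},
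$$
which gives the next two bounds. For (2), write $1-sY-s'Y'=(1-\bar s)+s(1-Y)+s'(1-Y')$ and use $1+u\le e^u$. ∎

**Lemma A.3 (The noiseless statistic).**
$$
\big\|\mathbf J\mathbf M(\boldsymbol x)\mathbf J-\mathbf J\boldsymbol x\boldsymbol x^\top\mathbf J+m^{-1}\|\mathbf J\boldsymbol x\|^2\mathbf J\big\|_F\le Cnp^{-2}.
$$

*Proof.* By (2), $|T_{ik}(t,t';\boldsymbol x)|\le Ce^{(|x_i|+|x_k|)/8}$ for complex $|t|,|t'|\le1/8$, including when $i=k$. Put $D_{ik}=-\partial_t\partial_{t'}T_{ik}(0,0;\boldsymbol x)$. Lemma A.1 and (1) give $\|\mathbf M(\boldsymbol x)-\mathbf D\|_F\le Cnp^{-2}$.

Differentiate under the integral sign, and use the beta integral and
$$
\iint_{\mathcal S}s^as'^{\,b}(1-\bar s)^{n-2-a-b}\,ds\,ds'=\frac{a!\,b!\,(n-2-a-b)!}{n!}.
$$
Let "av" denote the average over ordered pairs $l\ne l'$ outside $\{i,k\}$. We obtain
$$
D_{ik}=\frac{n-3}{n-1}\operatorname{av}\,(x_i-x_l)(x_k-x_{l'})\quad(i\ne k),\qquad
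D_{ii}=\frac{n-1}{n}\operatorname{av}\big\{(x_i-x_l)^2-(x_l-x_{l'})^2\big\}.
$$
The first expression is a form of the U-centering of Székely and Rizzo (2014). Both are translation invariant, so we may assume $\sum_lx_l=0$. Expanding gives
$$
D_{ik}=x_ix_k+\frac{x_i^2+x_k^2}{n-2}-\frac{\|\boldsymbol x\|^2}{(n-1)(n-2)},\qquad D_{ii}=\frac{nx_i^2-\|\boldsymbol x\|^2}{n-2}.
$$
Thus $\mathbf D=\boldsymbol x\boldsymbol x^\top+\boldsymbol c\mathbf 1^\top+\mathbf 1\boldsymbol c^\top-m^{-1}\|\boldsymbol x\|^2\mathbf I_n$, where $c_i=\{x_i^2-\|\boldsymbol x\|^2/(2m)\}/(n-2)$. Multiplying by $\mathbf J$ on both sides removes the terms in $\boldsymbol c$. ∎

**Lemma A.4 (Cancellation of the error law).** For all $i,k$ and all real $|t|,|t'|\le1/100$,
$$
\big|\mathbb ET_{ik}(t,t';\boldsymbol Z)-T_{ik}(t,t';\boldsymbol x)\big|\le Cn^2e^{-3n/4}.
$$

*Proof.* Let $i\ne k$. For complex $a,b$, define
$$
P(s,s')=\prod_{l\ne i,k}\big(1-se^{\iota tx_l}-s'e^{\iota t'x_l}\big),\qquad\Phi(a,b)=ab\iint_{\mathcal S}P(as,bs')\,ds\,ds'.
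$$
By independence, the quantity to be bounded equals $n(n-3)\,|\Phi(\varphi(t),\varphi(t'))-\Phi(1,1)|$. Since $\partial_a\{aP(as,bs')\}=\partial_s\{sP(as,bs')\}$,
$$
\partial_a\Phi(a,b)=b\int_0^1(1-s')\,P\big(a(1-s'),bs'\big)\,ds',
$$
and a symmetric formula holds for $\partial_b\Phi$.

Let $a$ lie on the segment from $1$ to $\varphi(t)$, and $b$ on the segment from $1$ to $\varphi(t')$. By Lemma A.2 and convexity, $Y_l=ae^{\iota tx_l}$ and $Y'_l=be^{\iota t'x_l}$ satisfy the hypothesis of (2). Taking $\bar s=1$ bounds both derivatives by $e^4e^{-3n/4}$. Integrating along the two segments proves the claim.

For $i=k$, the same argument applies with $P(s)=\prod_{l\ne i}(1-se^{\iota(t+t')x_l})$ and $\Phi(a)=a\int_0^1P(as)\,ds$, for which $\Phi'(a)=P(a)$. ∎

Define $\psi(t)=n^{-1}\sum_l\mathbb Ee^{\iota tZ_l}$. Lemma A.2 gives $|1-\psi(t_a)|\le1/4$. The deterministic real function
$$
h(z)=-\iota\sum_aw_a\frac{e^{\iota t_az}}{\psi(t_a)}
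$$
is used only in the analysis.

**Lemma A.5 (Approximate factorization).** We have
$$
\|h\|_\infty\le CN,\qquad\operatorname{Var}h(Z_i)\le CV,\qquad|\mathbb Eh(Z_i)-(x_i-\bar x)|\le Cp^{-2}e^{|x_i|/8}.
$$
Moreover, $\|M_{ii}(\boldsymbol Z)\|_{L^4}\le CN^2$, and
$$
\sum_{i\ne k}\mathbb E\{M_{ik}(\boldsymbol Z)-h(Z_i)h(Z_k)\}^2\le CnV^2.\tag{3}
$$

*Proof.* The bound on $\|h\|_\infty$ follows from Lemma A.1. Since $|1-e^{\iota tw}|\le(|t|+2/\log p)\min(|w|,\log p)$, that lemma also gives
$$
\sum_a|w_a|\,\|e^{\iota t_aW_1}-\varphi(t_a)\|_{L^2}\le C\sqrt V.\tag{4}
$$
This proves the variance bound. For the mean, apply Lemma A.1 to $e^{\iota tx_i}/(n^{-1}\sum_le^{\iota tx_l})$, whose denominator has modulus at least $3/4$ on the disk.

Repeating the proof of (2) in $L^4$, and using independence, gives $\|T_{ii}\|_{L^4}\le n\int_0^1e^{s-ns/3}\,ds\le C$ at the nodes. Hence $\|M_{ii}\|_{L^4}\le CN^2$.

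To prove (3), fix $i\ne k$ and nodes $t,t'$. Write $se^{\iota tZ_l}+s'e^{\iota t'Z_l}=\beta_l+\xi_l$, where $\beta_l$ is the mean. Then $|\beta_l|\le\bar s$ and $\|\xi_l\|_{L^2}\le\bar s$. Let $B_l$ be as in (2), with $Y_l=e^{\iota tZ_l}$ and $Y_l'=e^{\iota t'Z_l}$. Each of $|1-\beta_l|$, $|e^{-\beta_l}|$ and $\|1-\beta_l-\xi_l\|_{L^2}$ is at most $B_l$.

Expand $\prod_{l\ne i,k}(1-\beta_l-\xi_l)$ in the $\xi_l$. Distinct monomials are orthogonal. The terms of degree at least two therefore have total squared $L^2$ norm at most
$$
\sum_{\substack{l<l'\\l,l'\ne i,k}}\bar s^4\prod_{l''\ne i,k,l,l'}B_{l''}^2\le Cn^2\bar s^4e^{-3n\bar s/2}.
$$
Up to sign, the coefficients of degree zero and one are products $\prod_{l\in\Lambda}(1-\beta_l)$, where $\Lambda$ omits at most three indices. Telescoping with $|1-\beta_l-e^{-\beta_l}|\le\bar s^2$, and then inserting the omitted exponentials, gives
$$
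\Big|\prod_{l\in\Lambda}(1-\beta_l)-e^{-n\{s\psi(t)+s'\psi(t')\}}\Big|\le C(n\bar s^2+\bar s)e^{-3n\bar s/4}.
$$
Put $\eta(t)=n^{-1}\sum_{l\ne i,k}(e^{\iota tZ_l}-\mathbb Ee^{\iota tZ_l})$. The integrand of $T_{ik}$ thus equals
$$
e^{-n\{s\psi(t)+s'\psi(t')\}}\{1-ns\,\eta(t)-ns'\eta(t')\}
$$
up to an $L^2$ error of at most $C(n\bar s^2+\bar s)(1+\sqrt n\,\bar s)e^{-3n\bar s/4}\le Cn^{-1}e^{-n\bar s/2}$. This error integrates to $O(n^{-3})$. Extending the integral of the main term to the positive quadrant costs $O(e^{-n/2})$. Hence
$$
T_{ik}(t,t';\boldsymbol Z)=\frac{e^{\iota tZ_i}}{\psi(t)}\frac{e^{\iota t'Z_k}}{\psi(t')}\left\{1-\frac{\eta(t)}{\psi(t)}-\frac{\eta(t')}{\psi(t')}\right\}+O_{L^2}(n^{-1}).
$$
Summing over the nodes,
$$
|M_{ik}-h(Z_i)h(Z_k)|\le C\{|h(Z_i)|+|h(Z_k)|\}\sum_a|w_a\eta(t_a)|+O_{L^2}(N^2/n).
$$
The sum over $a$ is independent of $(Z_i,Z_k)$. By (4), its $L^2$ norm is at most $C\sqrt{V/n}$. Also $\sum_i\mathbb Eh(Z_i)^2\le CnV$, because (1) implies $\|\boldsymbol x\|^2\le2n$. The left side of (3) is therefore at most $CnV^2+CN^4\le CnV^2$. ∎

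Let $\operatorname{off}(\cdot)$ set the diagonal of a matrix to zero.

**Lemma A.6 (Off-diagonal concentration).** Let $2\le n\le p$, and let $\mathbf H=\bar{\mathbf H}+\boldsymbol\Xi$ be $n\times p$ with $\bar{\mathbf H}$ deterministic. Suppose the entries of $\boldsymbol\Xi$ are independent, centered, bounded by $R$, and of variance at most $v$. If $R^2\log^4p\le C_1nv$, then
$$
\mathbb E\|\operatorname{off}(\mathbf H\mathbf H^\top-\bar{\mathbf H}\bar{\mathbf H}^\top)\|\le C\big(v\sqrt{np}+\sqrt{nv}\,\|\bar{\mathbf H}\|\big),
$$
where $C$ depends only on $C_1$.

*Proof.* Let $\mathbf S$ be a sum of independent centered symmetric $d\times d$ matrices, each of norm at most $R_S$. Put $\sigma_S^2=\|\mathbb E\mathbf S^2\|$, and let $\nu_S^2$ be the operator norm of the covariance matrix of the entries of $\mathbf S$. Brailovskaya and van Handel (2024, Section 2.3.2) prove
$$
\mathbb E\|\mathbf S\|\le2\sigma_S+C\big(\nu_S^{1/2}\sigma_S^{1/2}\log^{3/4}d+R_S^{1/3}\sigma_S^{2/3}\log^{2/3}d+R_S\log d\big).
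$$
By Young's inequality, the right side is at most $C\{\sigma_S+(\nu_S+R_S)\log^2d\}$.

Let $\mathbf A$ be a deterministic $p\times r$ matrix with $n\le r\le p$. Apply the inequality to the symmetric dilation of $\boldsymbol\Xi\mathbf A$, with one summand for each entry of $\boldsymbol\Xi$. Then $\sigma_S^2\le vr\|\mathbf A\|^2$, $\nu_S\le\sqrt2R\|\mathbf A\|$ and $R_S\le R\|\mathbf A\|$. Thus
$$
\mathbb E\|\boldsymbol\Xi\mathbf A\|\le C\sqrt{vr}\,\|\mathbf A\|.\tag{5}
$$
Taking $\mathbf A=\bar{\mathbf H}^\top$ controls the cross terms, since removing the diagonal at most doubles the norm.

For the quadratic term, let $\mathbf P$ be diagonal with independent Bernoulli$(1/2)$ entries. Then
$$
\operatorname{off}(\boldsymbol\Xi\boldsymbol\Xi^\top)=4\,\mathbb E_{\mathbf P}\{\mathbf P\boldsymbol\Xi\boldsymbol\Xi^\top(\mathbf I-\mathbf P)\}.
$$
For fixed $\mathbf P$, the matrices $\mathbf P\boldsymbol\Xi$ and $(\mathbf I-\mathbf P)\boldsymbol\Xi$ are independent. Apply (5) to $\mathbf P\boldsymbol\Xi$ conditionally, with $\mathbf A=\boldsymbol\Xi^\top(\mathbf I-\mathbf P)$, and then to $\boldsymbol\Xi$ with $\mathbf A=\mathbf I_p$. This gives the bound $C\sqrt{vn}\sqrt{vp}$. ∎

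## Appendix B. Proofs of the Gram matrix bounds

*Proof of Theorem 3.1.* By Lemmas A.3 and A.4,
$$
\|\mathbb E\widehat{\mathbf G}-\mathbf G^\circ\|\le Cnp^{-2}+CN^2n^3e^{-3n/4}\le Cp^{-1/2},
$$
where we used $n\le p$ and $\log^8p\le C_0n$.

Let $h_j$ be the function of Lemma A.5 for column $j$, and put $H_{ij}=h_j(Z_{ij})$. Decompose
$$
\mathbf M(\mathbf Z_{\cdot j})=\operatorname{off}(\mathbf H_{\cdot j}\mathbf H_{\cdot j}^\top)+\mathbf R_j+\mathbf D_j,
$$
where $\mathbf D_j$ is diagonal and $\mathbf R_j$ has zero diagonal. We bound the centered average of each part.

For the first part, Lemma A.5 gives $\|\mathbb E\mathbf H-\mathbf J\mathbf X\|_F\le C$. Hence $\|\mathbb E\mathbf H\|\le\sqrt{p\zeta_1}+C$. Lemma A.6, with $R=CN$ and $v=CV$, bounds the expected norm of the centered average by
$$
C\big(V\sqrt{n/p}+\sqrt{nV\zeta_1/p}\big).
$$
For the second part, independence of the columns and (3) give
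$$
\mathbb E\Big\|\frac1p\sum_j(\mathbf R_j-\mathbb E\mathbf R_j)\Big\|_F^2\le\frac{CnV^2}{p}.
$$
For the third part, each diagonal entry of the centered average has $L^4$ norm at most $CN^2p^{-1/2}$. The expected maximum of their absolute values is at most $Cn^{1/4}N^2p^{-1/2}\le C\sqrt{n/p}$.

Adding these bounds and using $\|\mathbf J\|=1$ proves the theorem. ∎

*Proof of Proposition 3.1.* Lemmas A.2–A.5 concern a single column and remain valid, with $V\le CN^2$. The covariance matrix of $\boldsymbol\Gamma$ is at most $K\mathbf I$. Theorem 1(i) of Chen, Dafnis and Paouris (2015) therefore gives
$$
\mathbb E\prod_jF_j(\boldsymbol\Gamma_{\cdot j})\le\prod_j\{\mathbb EF_j(\boldsymbol\Gamma_{\cdot j})^K\}^{1/K}
$$
for nonnegative measurable $F_j$. Take $F_j=e^{\mu\phi_j}$, where $\phi_j$ is a bounded centered function of column $j$. Hoeffding's lemma and the limit $\mu\to0$ give, respectively,
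$$
\mathbb Ee^{\mu\sum_j\phi_j}\le\exp\Big(\frac{K\mu^2}2\sum_j\|\phi_j\|_\infty^2\Big),\qquad\operatorname{Var}\sum_j\phi_j\le K\sum_j\operatorname{Var}\phi_j.
$$
By the second inequality, the centered average of $\mathbf R_j+\mathbf D_j$ has expected squared Frobenius norm at most $CKnN^4/p$.

Put $\boldsymbol\Xi=\mathbf H-\mathbb E\mathbf H$, and let $\boldsymbol a,\boldsymbol b$ be unit vectors. By the first inequality and independence of the rows, $\boldsymbol a^\top\boldsymbol\Xi\mathbf A\boldsymbol b$ is sub-Gaussian with variance proxy $CKN^2\|\mathbf A\|^2$. Maximizing over $1/4$-nets, which give at most $9^{n+r}$ pairs, proves (5) with $v=KN^2$. The rest of Lemma A.6 uses only independence of the rows.

This proves the Gram matrix bound. It is the only property of the law of $\mathbf W$ used in Appendix C. ∎

## Appendix C. Proof of Theorem 3.2

Write $\mathbf P_A=\mathbf U_A\mathbf U_A^\top$ and $\widehat{\mathbf P}_A=\widehat{\mathbf U}_A\widehat{\mathbf U}_A^\top$. The next proof uses the convexity argument of van de Geer (2008).

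**Lemma C.1 (Oracle inequality in any orthonormal basis).** Let $\widehat{\mathbf U}$ be any deterministic orthonormal basis of $\mathbf 1^\perp$, and let $A$ be nonempty. Under Assumption 3.3, with probability at least $1-2/n$,
$$
n^{-1}\|\widehat{\boldsymbol y}-\boldsymbol y^*\|^2\le C\varrho,\qquad\varrho=|A|\lambda^2+n^{-1}\|(\mathbf I-\widehat{\mathbf P}_A)\boldsymbol y^*\|^2.
$$

*Proof.* Write $\boldsymbol y^*=\widetilde{\mathbf U}\boldsymbol\beta$. Let $\bar{\boldsymbol\theta}$ equal $\boldsymbol\beta$ on $A$ and zero elsewhere. Then $n^{-1}\|\widetilde{\mathbf U}\boldsymbol\theta-\boldsymbol y^*\|^2=\|\boldsymbol\theta-\boldsymbol\beta\|^2$ and $\varrho=|A|\lambda^2+\|\boldsymbol\beta_{A^c}\|^2$.

*Curvature.* The symmetric variable $\xi=\varepsilon_1-\varepsilon_2$ has a bounded continuous density that is positive at zero. Hence
$$
\phi(u)=\mathbb E(|\xi-u|-|\xi|)=\int_0^{|u|}\mathbb P(|\xi|\le s)\,ds
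$$
satisfies $0\le\phi(u)\le Cu^2$ everywhere, and $\phi(u)\ge cu^2$ for $|u|\le4L$. If $|a|\le L$, then $(|a+u|-L)_+$ is at most $|u|$, and it is at least $|u|/2$ when $|u|\ge4L$. Thus $\phi(u)+L^{-1}(|a+u|-L)_+^2\asymp u^2$ on the whole line.

For centered $\boldsymbol f$, we have $\sum_{i\ne k}(f_i-f_k)^2=2n\|\boldsymbol f\|^2$. Averaging over pairs therefore gives
$$
c\|\boldsymbol\theta-\boldsymbol\beta\|^2\le\mathbb E\{\mathcal Q_n(\boldsymbol\theta)-\mathcal Q_n(\boldsymbol\beta)\}+\Pi(\boldsymbol\theta)\le C\|\boldsymbol\theta-\boldsymbol\beta\|^2.\tag{6}
$$

*Fluctuations.* Fix $r>0$, and define
$$
Y=\sup_{\|\boldsymbol\theta-\bar{\boldsymbol\theta}\|_1\le r}\big|\mathcal Q_n(\boldsymbol\theta)-\mathcal Q_n(\bar{\boldsymbol\theta})-\mathbb E\{\mathcal Q_n(\boldsymbol\theta)-\mathcal Q_n(\bar{\boldsymbol\theta})\}\big|.
$$
The average over all pairs is an average, over permutations, of averages over $n'=\lfloor n/2\rfloor$ disjoint pairs $(i_a,k_a)$. Apply Jensen's inequality, followed by symmetrization and contraction, each of which costs a factor two (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). With Rademacher signs $e_a$ and $\mu>0$,
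$$
\mathbb Ee^{\mu Y}\le\max_{\text{pairings}}\mathbb E\exp\Big\{\frac{4\mu r}{n'}\max_j\Big|\sum_ae_a(\widetilde U_{i_aj}-\widetilde U_{k_aj})\Big|\Big\}\le2n\,e^{100\mu^2r^2/n}.
$$
The last step uses $\sum_a(\widetilde U_{i_aj}-\widetilde U_{k_aj})^2\le2n$ and $n'\ge2n/5$. It follows that
$$
\mathbb P(Y>\lambda r/2)\le2ne^{-n\lambda^2/1600}\le2/n.
$$

*Localization.* Suppose $Y\le\lambda r/2$. Let $\boldsymbol\theta$ lie on the segment from $\bar{\boldsymbol\theta}$ to $\widehat{\boldsymbol\theta}$, with $\|\boldsymbol\theta-\bar{\boldsymbol\theta}\|_1\le r$. By convexity, its objective value is at most that of $\bar{\boldsymbol\theta}$. Together with (6), this gives
$$
c\|\boldsymbol\theta-\boldsymbol\beta\|^2+\lambda\|\boldsymbol\theta-\bar{\boldsymbol\theta}\|_1\le\frac{\lambda r}2+C\|\boldsymbol\beta_{A^c}\|^2+2\lambda\sqrt{|A|}\,\|\boldsymbol\theta-\boldsymbol\beta\|.
$$
By Young's inequality,
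$$
\frac c2\|\boldsymbol\theta-\boldsymbol\beta\|^2+\lambda\|\boldsymbol\theta-\bar{\boldsymbol\theta}\|_1\le\frac{\lambda r}2+C_2\varrho,
$$
where $C_2$ does not depend on $r$. Choose $r=4C_2\varrho/\lambda$. Then $\|\boldsymbol\theta-\bar{\boldsymbol\theta}\|_1\le3r/4$, so the segment never reaches the boundary of the ball. The last display therefore applies to $\widehat{\boldsymbol\theta}$. ∎

*Proof of Theorem 3.2.* Consider spectral projectors of two symmetric matrices $\mathbf S,\mathbf S'$, for sets of eigenvalues at distance $\delta$. Their product has norm at most $C\|\mathbf S-\mathbf S'\|/\delta$, with $C$ universal (Bhatia, 1997, Theorem VII.3.2).

If $\|\widehat{\mathbf G}-\mathbf G^\circ\|\le\kappa/2$, Weyl's inequality allows us to apply this on $\mathbf 1^\perp$ with $\delta=\kappa/2$. It gives
$$
\|(\mathbf J-\widehat{\mathbf P}_A)\mathbf P_A\|\le C\|\widehat{\mathbf G}-\mathbf G^\circ\|/\kappa.
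$$
Otherwise the same inequality is trivial. Hence
$$
n^{-1/2}\|(\mathbf I-\widehat{\mathbf P}_A)\boldsymbol y^*\|\le\|\boldsymbol\theta^*_{A^c}\|+C\|\boldsymbol\theta^*\|\,\|\widehat{\mathbf G}-\mathbf G^\circ\|/\kappa.
$$
Apply Lemma C.1 conditionally on $\mathbf W$. Theorem 3.1 and Markov's inequality complete the proof. ∎

## Appendix D. Proof of Theorem 3.3

The idea is to hide the signal in rare latent entries that look like measurement errors. All limits below are uniform over the allowed values of $p$ and $\kappa$.

**Step 1: the prior.** Take $r=\frac18\log n$ in part (i) and $r=n^{1/(8d+8)}$ in part (ii). In both cases, for large $n$,
$$
\tfrac18\log n\le r\le n^{1/16},\qquad p\ge nr^5.
$$
Put $v=\int_{-r}^rx^2f(x)\,dx$, so that $c\le v\le r^2$. We have $v\asymp V$ in part (i) and $v\asymp r^{2-\alpha}$ in part (ii). For a small constant $c_0>0$, set
$$
\delta^2=\frac{2\kappa}n,\qquad\sigma^2=4r\delta,\qquad\rho=\frac{\sigma^2}v,\qquad\epsilon^2=c_0\frac{nv(v+\kappa)}{p\kappa^2}.
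$$
All four quantities tend to zero. It suffices to show that the loss is at least $\epsilon^2/16$ with probability $3/4$.

Fix $\boldsymbol b^0\in\{\pm1\}^n$ with $|\mathbf 1^\top\boldsymbol b^0|\le1$. Draw independent uniform signs $\omega_1,\dots,\omega_n$ and $\chi_1,\dots,\chi_p$, and let $\boldsymbol b=\boldsymbol b^0+\epsilon\boldsymbol\omega$. Given these signs, draw the $X_{ij}$ independently, with density
$$
\rho\Big(1+\frac{\chi_jb_ix}{4r}\Big)f(x)\quad\text{on }[-r,r]
$$
and the remaining mass at zero. By symmetry of $f$, that mass does not depend on the signs. The conditional mean of $X_{ij}$ is $\delta b_i\chi_j$, and its conditional second moment is $\sigma^2$.

**Step 2: the prior concentrates on $\mathcal C(\kappa)$.** Since $n\rho\ge\sqrt n/r$, Chernoff's bound shows that, with probability tending to one, every column has at most $2n\rho$ nonzero entries. Also $\rho\le Crn^{-1/4}$. Hence $\rho e^r\to0$ in part (i) and $\rho r^d\to0$ in part (ii). This verifies the respective design conditions.

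Define
$$
\mathbf E=p^{-1}\mathbf X\mathbf X^\top-\delta^2\boldsymbol b\boldsymbol b^\top-(\sigma^2-\delta^2)\mathbf I_n.
$$
Given the signs, Lemma A.6 applies with variance bound $\sigma^2$ and $R=2r$, because $n\sigma^2\ge\sqrt n$. It gives $\|\operatorname{off}(\mathbf E)\|=O_P(\sigma\sqrt{\kappa n/p})$. The diagonal entries are
$$
E_{ii}=p^{-1}\sum_j(X_{ij}^2-\sigma^2)+\delta^2(1-b_i^2).
$$
By Hoeffding's inequality, their maximum modulus is $O_P(r^2\sqrt{\log n/p}+\kappa\epsilon/n)$. Since $r^4\log n=o(n\sigma^2)$, we obtain
$$
\|\mathbf E\|=O_P(\kappa e_n),\qquad e_n=\sigma\sqrt{\frac n{p\kappa}}+\frac\epsilon n.
$$
Here $e_n=o(\epsilon)$, because $\sigma\to0$. Also $e_n^2\le C(r\sqrt n/p+n^{-2})=o(n^{-1/2})$.

Put $\boldsymbol a=\mathbf J\boldsymbol b/\|\mathbf J\boldsymbol b\|$ and $\kappa'=\delta^2\|\mathbf J\boldsymbol b\|^2=(2+o(1))\kappa$. Then
$$
\mathbf G=(\sigma^2-\delta^2)\mathbf J+\kappa'\boldsymbol a\boldsymbol a^\top+\mathbf J\mathbf E\mathbf J.
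$$
Choose the sign of $\boldsymbol u_1$ so that $\boldsymbol a^\top\boldsymbol u_1\ge0$. The Weyl and Davis–Kahan inequalities give
$$
\zeta_1=(2+o_P(1))\kappa,\qquad\zeta_2=o_P(\kappa),\qquad\|\boldsymbol u_1-\boldsymbol a\|=O_P(e_n).
$$

To bound the coordinates of $\boldsymbol u_1$, use the eigenvalue equation
$$
(\zeta_1-\sigma^2+\delta^2)\boldsymbol u_1=\kappa'(\boldsymbol a^\top\boldsymbol u_1)\boldsymbol a+\mathbf J\mathbf E\boldsymbol a+\mathbf J\mathbf E(\boldsymbol u_1-\boldsymbol a).
$$
The last term has norm $O_P(\kappa e_n^2)=o_P(\kappa/\sqrt n)$.

For the middle term, condition on the signs. Up to a constant, $(\mathbf E\boldsymbol a)_i$ is the average of the $p$ independent variables $X_{ij}\sum_kX_{kj}a_k$. These are bounded by $r^2\sqrt n$ and have second moment at most $Cr^2\kappa$. By Bernstein's inequality, a deviation of $\kappa/\sqrt{nr}$ has probability at most $2\exp\{-cp/(nr^3)\}=o(1/n)$. The conditional mean of $(\mathbf E\boldsymbol a)_i$ is $\delta^2(1-b_i^2)a_i$. Hence $\|\mathbf J\mathbf E\boldsymbol a\|_\infty=o_P(\kappa/\sqrt n)$.

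Since $\sqrt n\|\boldsymbol a\|_\infty\to1$, we conclude that $\sqrt n\|\boldsymbol u_1\|_\infty\le1+o_P(1)$.

Finally, let $\boldsymbol b^1=\sqrt n\,\mathbf J\boldsymbol b^0/\|\mathbf J\boldsymbol b^0\|$. We have $\mathbf 1^\top\boldsymbol\omega=O_P(\sqrt n)$ and $\|\mathbf J\boldsymbol b\|^2=\|\mathbf J\boldsymbol b^0\|^2+o_P(n\epsilon)$. Thus $\|\sqrt n\,\boldsymbol a-\boldsymbol b^1-\epsilon\boldsymbol\omega\|=o_P(\epsilon\sqrt n)$. The event
$$
\mathcal G=\Big\{(\mathbf X,\sqrt n\,\boldsymbol u_1)\in\mathcal C(\kappa),\quad\|\sqrt n\,\boldsymbol u_1-\boldsymbol b^1-\epsilon\boldsymbol\omega\|\le\epsilon\sqrt n/4\Big\}
$$
therefore has probability tending to one. Set $\boldsymbol y^*=\sqrt n\,\boldsymbol u_1$ on $\mathcal G$, and $\boldsymbol y^*=\boldsymbol b^1$ otherwise.

**Step 3: the information in the data.** Let $f_r=f\,1_{[-r,r]}$. Given the signs, $Z_{ij}$ has density $f_0+\chi_jb_if_1$, where
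$$
f_0=\Big(1-\rho\int f_r\Big)f+\rho\,f_r*f,\qquad f_1=\frac\rho{4r}\,(xf_r)*f.
$$
For large $n$, we have $f_0\ge f/2$, $|f_1|\le f_0/4$ and $|b_i|\le2$. The assumption on $f$ gives $f*f\le Cf$, because one of $|x|$ and $|z-x|$ is at least $|z|/2$. By Cauchy–Schwarz,
$$
f_1^2\le\Big(\frac\rho{4r}\Big)^2\{(x^2f_r)*f\}\,(f*f).
$$
Consequently,
$$
\mathcal I:=\int\frac{f_1^2}{f_0}\le C\Big(\frac\rho{4r}\Big)^2v\le\frac{C\kappa}{nv}.
$$

Fix two values of $\boldsymbol\omega$ that differ only in coordinate $i$, and consider one column with its sign $\chi$ integrated out. The other coordinates $\boldsymbol Z_{-i}$ have the same law in both cases. Given them, $Z_i$ has density $f_0+\tau b_if_1$, where $\tau=\mathbb E(\chi\mid\boldsymbol Z_{-i})$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence shows that the divergence between the two column laws is at most $8\epsilon^2\mathcal I\,\mathbb E\tau^2$.

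Let $p_\pm$ be the densities of $\boldsymbol Z_{-i}$ given $\chi=\pm1$. Squared Hellinger distance is subadditive over products, so
$$
\mathbb E\tau^2=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le\sum_{l\ne i}2b_l^2\,\mathcal I\le8n\mathcal I.
$$
Also $\tau^2\le1$. The columns are independent given $\boldsymbol\omega$, so the divergence between the two laws of $\mathbf Z$ is at most
$$
Cp\epsilon^2\frac\kappa{nv}\min\Big(1,\frac\kappa v\Big)\le2Cc_0\le\frac1{100}
$$
for small $c_0$. Since the $\omega_i$ are independent, the mutual information satisfies
$$
I(\boldsymbol\omega;\mathbf Z)\le\sum_iI(\omega_i;\mathbf Z\mid\boldsymbol\omega_{-i})\le n/100.
$$
Comparing the conditional law of $\boldsymbol y$ with $N(\boldsymbol b^1,\mathbf I_n)$ gives
$$
I(\boldsymbol\omega;\boldsymbol y\mid\mathbf Z)\le I(\boldsymbol\omega,\mathbf X,\mathbf Z;\boldsymbol y)\le\tfrac12\mathbb E\|\boldsymbol y^*-\boldsymbol b^1\|^2\le n\epsilon^2.
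$$
Thus $I(\boldsymbol\omega;\mathbf Z,\boldsymbol y)\le n/50$ for large $n$.

**Step 4: conclusion.** Given an estimator $\check{\boldsymbol y}$, let $\check\omega_i$ be the sign of $\check y_i-b_i^1$, with ties broken arbitrarily. A Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of the cube. The distance form of Fano's inequality (Duchi and Wainwright, 2013) therefore yields
$$
\mathbb P\{d_H(\check{\boldsymbol\omega},\boldsymbol\omega)\le n/4\}\le\frac{n/50+\log2}{n/8}=0.16+o(1).
$$
Outside this event, $\|\check{\boldsymbol y}-\boldsymbol b^1-\epsilon\boldsymbol\omega\|\ge\epsilon\sqrt n/2$. On $\mathcal G$, this implies $n^{-1}\|\check{\boldsymbol y}-\boldsymbol y^*\|^2\ge\epsilon^2/16$.

The probability that $\mathcal G$ and this inequality both hold is at least $0.84-o(1)$. Hence, for large $n$, some member of $\mathcal C(\kappa)$ gives the inequality probability at least $3/4$. ∎

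## References

Agarwal, A., Shah, D., Shen, D. and Song, D. (2021). On robustness of principal component regression. *J. Amer. Statist. Assoc.* 116.

Bhatia, R. (1997). *Matrix Analysis*. Springer.

Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* 34. arXiv:2201.05142.

Chen, L., Dolado, J. J. and Gonzalo, J. (2021). Quantile factor models. *Econometrica* 89.

Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280. arXiv:1306.2410.

Dang, H., Patil, P. and Rinaldo, A. (2026). High-dimensional prediction with covariate measurement error: minimax rates and spectral instance optimality. arXiv:2612.42617.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44.

d'Orsi, T., Liu, C.-H., Nasser, R., Novikov, G., Steurer, D. and Tiegel, S. (2021). Consistent estimation for PCA and sparse regression with oblivious outliers. *NeurIPS* 34.

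Duchi, J. C. and Wainwright, M. J. (2013). Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.

Feng, L., Wang, X. and Zhou, L. (2026). Rank-based sparse regression in principal components space under measurement error. arXiv:2604.04807.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* 50.

He, L., Yang, Y. and Zhang, B. (2022). Robust PCA for high dimensional data based on characteristic transformation. arXiv:2204.01042.

He, Y., Kong, X., Yu, L. and Zhang, X. (2022). Large-dimensional factor analysis without moment constraints. *J. Bus. Econom. Statist.* 40.

Heiny, J. and Mikosch, T. (2017). Eigenvalues and eigenvectors of heavy-tailed sample covariance matrices with general growth rates: the iid case. *Stochastic Process. Appl.* 127.

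Lang, W. and Zou, H. (2020). A simple method to improve principal components regression. *Stat* 9.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. *J. Multivariate Anal.* 65.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.

Novikov, G. (2023). Sparse PCA beyond covariance thresholding. arXiv:2302.10158.

Silin, I. and Fan, J. (2022). Canonical thresholding for nonsparse high-dimensional linear regression. *Ann. Statist.* 50.

Song and Zou (2026). Cited as described in Feng, Wang and Zhou (2026).

Székely, G. J. and Rizzo, M. L. (2014). Partial distance correlation with methods for dissimilarities. *Ann. Statist.* 42.

van de Geer, S. (2008). High-dimensional generalized linear models and the lasso. *Ann. Statist.* 36.

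Wang, L., Peng, B., Bradic, J., Li, R. and Wu, Y. (2020). A tuning-free robust and efficient approach to high-dimensional regression. *J. Amer. Statist. Assoc.* 115.

Zygmund, A. (1959). *Trigonometric Series*, Vol. II. Cambridge University Press.
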